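# High-Gain Safety Filters for Single-Input Linear Systems: Trapping by Small Ellipsoids in Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the theory of safety filters for underactuated planar linear systems extends beyond the plane. The setting is a controllable single-input linear system of dimension $n$, with one ellipsoidal obstacle whose quadratic barrier is strictly feasible. For any globally stabilizing nominal controller and any $n\ge2$, the filter creates exactly one undesirable equilibrium, which attracts a null set. Almost global convergence does not extend. For $n\ge3$, every such plant and controller, linear or not, admits an arbitrarily small obstacle near which an open set of trajectories oscillates forever, for all large barrier slopes. For even $n\ge4$, a single obstacle does this to all controllers that obey a given bound near it. The first statement is false for $n=2$, and the second is false for $n=2,3$.

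## I. Introduction

A safety filter is meant to separate two design tasks. One first chooses a stabilizing controller, and a control barrier function (CBF) then corrects it near obstacles. This separation is most useful if one nominal controller keeps working wherever the obstacle lies. We show that, for single-input linear systems and large barrier slopes, no such controller exists beyond the plane.

#### Literature Review

CBF filters are surveyed in [3], and the undesirable equilibria of CBF-based controllers were pointed out in [4]. Our starting point is the work of Chen, Mestres, Dall'Anese and Cortés [1]. For single-input planar systems and an ellipse, they find one undesirable equilibrium, a saddle, whatever the stabilizing linear gain. They then state almost global convergence for large slopes (see Remark 1 for a caveat). A single unstable undesirable equilibrium is also the design target in [5].

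Filters are known to oscillate in particular examples. A fully actuated three-dimensional system with a periodic orbit on a ball appears in [2, Example 4.6]. Half-space constraints are studied in [6], [7]. The latter reports, numerically, a stable cycle in dimension three and chaos for an unstable nominal loop. Unstable internal dynamics of filters are treated in [8]. In the oscillating examples, the nominal loop is chosen to produce the behavior. Here the plant and the controller are given, and only the obstacle is chosen.

We borrow several classical ideas: density functions [9], the kick model of a clock escapement [10], separation of time scales [11], and the projected dynamics that arise from filters at infinite slope [12].

#### Statement of Contributions

All results concern controllable single-input plants and strictly feasible ellipsoidal barriers.

*(i)* The equilibrium analysis of [1] extends to every dimension (Section III). The failures below are therefore not caused by stable undesirable equilibria.

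*(ii)* For $n\ge3$ and large slopes, every globally stabilizing controller is trapped by some arbitrarily small ellipsoid (Theorem 1). A controller that works for all ellipsoids at large slopes exists exactly when $n=2$ (Corollary 1).

*(iii)* For even $n\ge4$, the ellipsoid can be chosen before the controller, given only a bound on its magnitude (Theorem 2). This is impossible for $n=2,3$. We leave it open for odd $n\ge5$.

The obstacles are very eccentric ellipsoids in the full state space. As in [1], the filtered input is unconstrained.

## II. Preliminaries and Problem Statement

*Notation.* We write $|\cdot|$ for the Euclidean norm, $x\cdot y$ for the inner product, and $D=d/dt$. A matrix is Schur if its eigenvalues lie in the open unit disc. A null set is one of Lebesgue measure zero.

### A. Control barrier functions and safety filters

Throughout, the plant
$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R,\quad n\ge2,$$
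is controllable. Let $h(x)=(x-x_c)^\top P(x-x_c)-1$ with $P$ positive definite. The obstacle is $\mathcal O=\{h\le0\}$ and the safe set is $\mathcal C=\{h\ge0\}$.

**Definition 1** *(Admissible ellipsoid).* $\mathcal O$ is admissible if $h(0)>0$ and
$$h(x)=0,\quad \nabla h(x)\cdot B=0\quad\Longrightarrow\quad\nabla h(x)\cdot Ax>0.\tag{1}$$

These conditions correspond to Assumptions 1 and 2 of [1]. A *nominal controller* is any locally Lipschitz $k:\mathbb R^n\to\mathbb R$. Given a slope $\alpha>0$, let $\eta=\nabla h\cdot(Ax+Bk)+\alpha h$. The smallest correction that enforces $\dot h\ge-\alpha h$ gives
$$\dot x=Ax+B\big(k(x)+v(x)\big),\qquad v=\begin{cases}0,&\eta\ge0,\\-\eta/(\nabla h\cdot B),&\eta<0.\end{cases}\tag{2}$$
The filter is *active* when $\eta<0$. In that case $\dot h=-\alpha h$, and $v$ has the sign of $\nabla h\cdot B$. Positive multiples of $h$ give the same filter. An equilibrium of (2) in $\mathcal C$ is *undesirable* if it is not an equilibrium of the nominal loop.

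All equilibria lie on the line $\mathcal L=\{x:Ax\in\operatorname{range}B\}$. By controllability, there is a linear feedback $k_0$ such that, for any $x_e\in\mathcal L$, suitable affine coordinates $z=(\xi,\dot\xi,\dots,\xi^{(n-1)})$ centered at $x_e$ turn (2) into
$$\xi^{(n)}=\omega+v,\qquad\omega:=k-k_0.\tag{3}$$
The line $\mathcal L$ becomes the $\xi$-axis, and the nominal equilibria are the zeros of $\omega$ on it. Condition (1) is unaffected by feedback and by affine changes of coordinates.

### B. Problem Statement

**Problem 1.** For which plants is there a globally asymptotically stabilizing nominal controller with the following property? For every admissible ellipsoid, there are arbitrarily large slopes at which almost every solution of (2) in $\mathcal C$ converges to the origin.

## III. Undesirable Equilibria in Any Dimension

Choose affine coordinates $(y,s)\in\mathbb R^{n-1}\times\mathbb R$ in which $h=|y|^2+s^2-1$ and $B$ points along the positive $s$-axis. Then
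$$\dot y=Ey+sa_1+a_0$$
for some matrix $E$ and vectors $a_0,a_1$. Condition (1) says that $y\cdot(Ey+a_0)>0$ when $|y|=1$.

**Lemma 1** *(Consequences of feasibility).* Suppose that (1) holds.

1. $E+E^\top$ is positive definite, $y\cdot(Ey+a_0)>0$ for $|y|\ge1$, and $y\cdot(Ey+a_0)\ge-\frac12s^2\operatorname{tr}E$ on $\mathcal C$.
2. $\mathcal L$ meets $\partial\mathcal C$ in two points, at which $s$ has opposite signs. At both, the Jacobian $E-a_1y^\top/s$ of the motion constrained to $\partial\mathcal C$ has positive trace and positive determinant.

*Proof.* Applying (1) to unit vectors $\pm e$ gives $e\cdot Ee>|a_0\cdot e|$. Thus $E+E^\top$ is positive definite and $e\cdot Ee\le\operatorname{tr}E$. For $y=te$ with $t>0$,
$$y\cdot(Ey+a_0)>t(t-1)\,e\cdot Ee.$$
If $t<1$, then $t(1-t)\le(1-t^2)/2\le s^2/2$ on $\mathcal C$. This proves item 1.

The line $\mathcal L$ is $y=-E^{-1}(sa_1+a_0)$. By item 1, its point with $s=0$ has $|y|<1$, which gives the two intersections. At each, the trace equals $\operatorname{tr}E+y\cdot(Ey+a_0)/s^2>0$. The determinant equals $\det E\,(s-y\cdot E^{-1}a_1)/s$. The bracket is half the derivative of $h$ along $\mathcal L$ with respect to $s$, so it has the sign of $s$. ∎

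By item 1, $\eta>0$ wherever $\nabla h\cdot B=0$ in $\mathcal C$. Hence, for every $\alpha>0$, system (2) is locally Lipschitz near $\mathcal C$ and leaves $\mathcal C$ forward invariant.

**Proposition 1** *(One unstable undesirable equilibrium).* Let $\mathcal O$ be admissible and contain no nominal equilibrium. For every $\alpha>0$, system (2) has exactly one undesirable equilibrium. Its Jacobian has the eigenvalue $-\alpha$ and an eigenvalue with positive real part. The safe initial states for which the filter is eventually always active form a null set. In particular, the undesirable equilibrium attracts a null set.

*Proof.* At an undesirable equilibrium the filter is active, so $h=0$. A point of $\mathcal L\cap\partial\mathcal C$ is such an equilibrium exactly when the nominal $\dot s$ has the sign opposite to $s$. The nominal $\dot s$ does not vanish on the chord $\mathcal L\cap\mathcal O$, so exactly one endpoint qualifies. In the coordinates $(y,h)$ the Jacobian is block triangular, and Lemma 1 gives the claim on eigenvalues.

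The active equations $\dot y=Ey+sa_1+a_0$, $\dot h=-\alpha h$ define a smooth local flow on $\mathcal C\cap\{s\ne0\}$. It maps level sets of $h$ into level sets. Give each level set the measure $dy/|s|$, a constant multiple of its surface area. The flow expands this measure at the logarithmic rate
$$\operatorname{tr}E-\frac{a_1\cdot y}{s}-\frac{\dot s}{s}=\operatorname{tr}E+\frac{\alpha h/2+y\cdot(Ey+a_0)}{s^2}\ge\frac{\operatorname{tr}E}{2}>0.$$
The total mass of a level set is a constant times $(1+h)^{(n-2)/2}$, which does not increase along the flow. So the points that stay active forever have measure zero in each level set, and they form a null set by Fubini's theorem. Their preimages at integer times are also null, because the flow maps of (2) are locally bi-Lipschitz. ∎

## IV. Single-Input LTI Systems with Safety Filters

Let $\mathcal N$ be a closed ball of any positive radius, centered at some $x_e\in\mathcal L$ and not containing the origin. A solution is *trapped in $\mathcal N$* if it stays in $\mathcal N$ for all $t\ge0$ and has no limit.

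**Theorem 1** *(Every controller is trapped by some ellipsoid).* Let $n\ge3$, and let $k$ be a nominal controller with $Ax_e+Bk(x_e)\ne0$. There are an admissible ellipsoid $\mathcal O\subset\mathcal N$, a nonempty open set $U\subset\mathcal C$ and $\alpha_0>0$ such that, for every $\alpha\ge\alpha_0$, all solutions of (2) from $U$ are trapped in $\mathcal N$.

**Theorem 2** *(One ellipsoid traps all bounded controllers).* Let $n\ge4$ be even and let $\bar k>0$. There are an admissible ellipsoid $\mathcal O\subset\mathcal N$, a nonempty open set $U\subset\mathcal C$ and $\alpha_0>0$ with the following property. For every $\alpha\ge\alpha_0$ and every nominal controller with $|k|\le\bar k$ on $\mathcal N$, all solutions of (2) from $U$ are trapped in $\mathcal N$.

The proof of Theorem 2 uses only the bound on the nominal input. It therefore also covers time-varying commands and controllers with memory. Theorem 1 and Proposition 4 below settle Problem 1.

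**Corollary 1** *(Solution of Problem 1).* A controller as in Problem 1 exists if and only if $n=2$.

The mechanism is that of an escapement. The obstacle is a thin plate, nearly parallel to $B$. To steer the state around its rim, the filter must raise the speed at which the state crosses the plane of the plate. We shape the rim so that these kicks sustain a stable oscillation.

### A. Reduction to a kick model

Let $M$ be a monic polynomial of degree $n-2$, and set
$$w=(\xi,\dots,\xi^{(n-3)}),\qquad q=M(D)\xi,\qquad p=\dot q.$$
These are linear coordinates, in which
$$\dot w=Hw+qe,\qquad\dot q=p,\qquad\dot p=\xi^{(n)}+(\text{a linear function of the state}).$$
Here $H$ is the companion matrix of $M$, and $e$ is the last basis vector.

**Definition 2** *(Kick model).* A kick model consists of $M$, a constant $\gamma$, and a quadratic polynomial $V(w)$. We require that $V$ have positive definite Hessian, take negative values, and satisfy
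$$\nabla V(w)\cdot Hw>0\quad\text{whenever }V(w)=0.\tag{4}$$

Put $\bar p=\sqrt{-V}$ on $\{V<0\}$. The *$\pm$ flight* from $w$ is the solution of $\xi^{(n)}=-\gamma$ from $(w,0,\pm\bar p(w))$, up to its first return to $q=0$. It is *regular* if it returns at a point $(w',0,p')$ with $V(w')<0$ and $0<|p'|<\bar p(w')$. We then write $w'=\Phi_\pm(w)$. Regularity is an open condition, and the maps $\Phi_\pm$ are smooth.

A *stable cycle* is a pair of regular flights with $\Phi_+(w_+)=w_-$ and $\Phi_-(w_-)=w_+$, such that the Jacobian of $\Phi_-\circ\Phi_+$ at $w_+$ is Schur.

**Lemma 2** *(Realization by a safety filter).* Suppose that a kick model has a stable cycle. There is a closed ball $\mathcal B$ such that, for all large $\mu$, the ellipsoidal barrier
$$h=V(w)+p^2+(p-\mu q)^2\tag{5}$$
satisfies (1), and some nonempty open set $U\subset\mathcal C$ has the following property. If $\alpha\ge\mu^2$, and $|\omega+\gamma|\le1/\mu$ while the state is in $\mathcal B$, then every solution of (3) from $U$ is trapped in $\mathcal B$.

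*Proof.* Write $r=\mu q$. Then
$$\dot h=\nabla V\cdot(Hw+qe)+2(2p-r)\dot p+2\mu p(r-p).\tag{6}$$

*Feasibility.* The input drops out of (6) when $r=2p$. If also $h=0$, then $(w,p)$ lies in the compact set $\{V+2p^2=0\}$, and $\dot h=\nabla V\cdot Hw+2\mu p^2+O(1/\mu)$. For large $\mu$, this is positive near $p=0$ by (4), and elsewhere because of the second term. So (1) holds.

*Choice of constants.* Choose a norm, and a closed ball $W_+$ about $w_+$ in that norm, on which $\Phi_-\circ\Phi_+$ is a contraction. Shrink $W_+$ so that the $+$ flights from it are regular, as are the $-$ flights from a compact neighborhood $W_-$ of $\Phi_+(W_+)$. Let $\mathcal B$ contain all these flights in its interior. Choose $p_0>0$ so that $|p|\ge3p_0$ at their endpoints.

The estimates below hold in $\mathcal B\cap\mathcal C$, with constants independent of $\mu$, $\alpha$ and $\omega$. By (6),
$$\eta=2\mu p(r-p)+O(1+|r|)+\alpha h.\tag{7}$$
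This has two consequences for large $\mu$.

(a) *At active points, $h=O(1/\mu)$ and $|r|<r_0$ for a constant $r_0$.* Indeed, (7) gives $h\le C(1+|r|)/\mu$, while (5) gives $h\ge r^2/2-C$. We enlarge $r_0$ so that $r_0>\max_{\mathcal B}|p|$.

(b) *If $|p|\ge p_0$, then $pv\ge0$.* Otherwise $p(2p-r)<0$, so $|r|>2p_0$ and $p(r-p)\ge p_0|r|/2$. Then (7) gives $\eta>0$, a contradiction.

*Crossing the layer $|r|\le r_0$.* Suppose that a solution enters at $r=-r_0$, close to the end of one of the $-$ flights above. Then $2p_0\le p<\bar p(w)$ at entry. As long as the state is in $\mathcal B$ and $p\ge p_0$, (b) gives $\dot p\ge-C$, and $\dot r\ge\mu p_0$. So the time spent in the layer is $O(1/\mu)$. During it, $w$ changes by $O(1/\mu)$ and $p$ can decrease only by $O(1/\mu)$.

At active times, (a) gives $p\le\bar p(w)+O(1/\mu)$. At other times $\dot p=O(1)$. This upper bound therefore holds throughout, and the conditions that the state lie in $\mathcal B$ and that $p\ge p_0$ persist until $r=r_0$.

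At some time during the crossing, $r=p$. Safety then gives $p\ge\bar p(w)$. Hence the exit state is
$$(w,0,\bar p(w))+O(1/\mu),$$
uniformly in the entry state. Downward crossings are symmetric.

*Iteration.* Outside the layer the filter is inactive. By Gronwall's inequality, the solution follows the corresponding flight up to an error $O(1/\mu)$. That flight is transversal to $q=0$ at both ends and has $q\ne0$ in between. So the solution next enters the layer within $O(1/\mu)$ of the end of the flight.

The values of $w$ at successive upward exits thus satisfy
$$w_{i+1}=\Phi_-\circ\Phi_+(w_i)+O(1/\mu),$$
uniformly in $i$. For large $\mu$, the contraction keeps them in $W_+$. Take $U$ to be the open ball of radius $1/\mu$ about the midpoint of the flight from $w_+$. Solutions from $U$ stay in $\mathcal B$, and they reach both $p\ge p_0$ and $p\le-p_0$ at arbitrarily late times. ∎

**Lemma 3** *(Scaling).* A stable cycle in dimension $n$ with $\gamma\ne0$ implies the conclusion of Theorem 1 in that dimension. One with $\gamma=0$ implies the conclusion of Theorem 2.

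*Proof.* Fix $\mu$ in Lemma 2, and denote the variables of that lemma by hats. Substitute $\xi(t)=\vartheta\Lambda^{-n}\hat\xi(\Lambda t)$ in (3), with $\vartheta\ne0$ and $\Lambda>0$. This preserves (1) and the form of the filter, with
$$z_i=\vartheta\Lambda^{i-1-n}\hat z_i,\qquad\hat\omega=\omega/\vartheta,\qquad\hat\alpha=\alpha/\Lambda.$$
As $\Lambda\to\infty$, the images of $\mathcal B$ and of the obstacle shrink to $x_e$. They eventually lie in $\mathcal N$, and the obstacle is then admissible.

If $\gamma\ne0$, take $\vartheta=-\omega(x_e)/\gamma$. By continuity, $\hat\omega\to-\gamma$ uniformly on $\mathcal B$. If $\gamma=0$, take $\vartheta=\mu(\bar k+\max_{\mathcal N}|k_0|)$, so that $|\hat\omega|\le1/\mu$. In both cases Lemma 2 applies for large $\Lambda$, with $\alpha_0=\Lambda\mu^2$. ∎

It remains to construct stable cycles. For $n=3$, Section V gives one explicitly. For $n\ge4$, we use two time scales.

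### B. Stable cycles from two time scales

Let $d=n-3\ge1$. The design data are:

- a controllable pair $F\in\mathbb R^{d\times d}$, $g\in\mathbb R^d$;
- a quadratic function $\rho(Z)$ on $\mathbb R^d$ with negative definite Hessian, and an affine function $\psi(Z)$;
- constants $\nu>1$ and $\gamma_0\in\mathbb R$.

Put $\kappa=2\nu-1$. Where $\rho>0$, define $R=\sqrt\rho$ and
$$\lambda=\nu\Big(\frac23\operatorname{tr}F+\frac{\nabla\rho\cdot FZ}{\rho}\Big),\qquad\beta=\frac{\nu(2\gamma_0-\nabla\rho\cdot g)}{3R},\qquad\theta=\frac{2(\nu-1)\psi}{R}.$$
Consider the equations, in the unknowns $a>0$ and $b\in\mathbb R$,
$$2\nu a+\beta b/a=\lambda,\qquad\kappa b-\beta/a=\theta.\tag{8}$$
Their Jacobian determinant with respect to $(a,b)$ is
$$\Delta=\kappa(2\nu-\beta b/a^2)-\beta^2/a^3.$$

**Lemma 4** *(Conditions for a stable cycle).* Assume the following.

1. $-2\nu\nabla\rho\cdot FZ>(\nu-1)\psi^2$ whenever $\rho=0$.
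2. At a point $Z_*$ with $\rho(Z_*)>0$, (8) has a solution with $|1+(4+b^2/a)\Delta|<1$. In particular $\Delta\ne0$, so the solution extends smoothly to nearby $Z$.
3. With $m=Rb/(3a)$, the field $\Psi(Z)=FZ+gm(Z)$ vanishes at $Z_*$ and has a Hurwitz Jacobian there.

Then, for small $\varepsilon>0$, there is a kick model with $\gamma=\varepsilon\gamma_0$ that has a stable cycle.

*Proof. The model.* Let $L_\varepsilon$ be the characteristic polynomial of $\varepsilon F$. Set $Y=L_\varepsilon(D)\xi$ and $M(D)=(D-1/\varepsilon)L_\varepsilon(D)$, so that $q=\dot Y-Y/\varepsilon$. In a basis where $(F,g)$ has companion form, put $Z_i=\varepsilon^{d-i+1}\xi^{(i-1)}$. Then $\xi^{(d)}=Y+\ell\cdot Z$, where $\ell$ is the last row of $F$ and $\ell\cdot g=\operatorname{tr}F$. Differentiating three times shows that, along flights,
$$\dot Z=\varepsilon(FZ+gY),\qquad\dddot Y=-\varepsilon(\gamma_0+\ddot Y\operatorname{tr}F)+O(\varepsilon^2).\tag{9}$$
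The remainder is linear in $(Z,Y,\dot Y)$ and polynomial in $\varepsilon$.

Use $c=Y/\varepsilon$ and $Z$ as coordinates for $w$, and define $V$ by
$$\varepsilon^2V=(\nu-1)(c-\varepsilon\psi(Z))^2-\nu\rho(Z).$$
The equation $\dot w=Hw$ reads $\dot c=c/\varepsilon$, $\dot Z=\varepsilon(FZ+\varepsilon gc)$. With $X=c/\varepsilon-\psi$, we get on $\{V=0\}$
$$\varepsilon\,\nabla V\cdot Hw=2(\nu-1)X(X+\psi)-\nu\nabla\rho\cdot FZ+O(\varepsilon).$$
The first term is at least $-(\nu-1)\psi^2/2$. By condition 1, the sum is therefore positive where $\rho$ is small. Elsewhere $|X|$ is of order $1/\varepsilon$ and the first term dominates. Thus (4) holds for small $\varepsilon$.

*One flight.* At the start of a flight, $Y=\varepsilon c$ and $\dot Y=c$. Write $\ddot Y=-\sigma c$, and consider $\sigma>0$. Then $\varepsilon p=-c(1+\varepsilon\sigma)$, and $p^2=-V$ becomes
$$c^2(1+\varepsilon\sigma)^2+(\nu-1)(c-\varepsilon\psi)^2=\nu\rho.\tag{10}$$
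For each sign of $c$, this determines $c=\pm R+O(\varepsilon)$ smoothly in $(\sigma,Z,\varepsilon)$. For $\varepsilon>0$, the pair $(\sigma,Z)$ is a local coordinate for $w$.

Let $G=\gamma_0-\sigma c\operatorname{tr}F$. By (9),
$$-\varepsilon q(t)=t\Big[c-\frac{\sigma ct}{2}+\varepsilon\sigma c-\frac{\varepsilon Gt^2}{6}+O(\varepsilon^2)\Big].$$
The first return is transversal. Its time is $T=2/\sigma+O(\varepsilon)$, smooth up to $\varepsilon=0$. Evaluating $\dot Y$ and $Z$ at $T$ gives
$$c'=-c\Big[1+\varepsilon\Big(2\sigma-\frac{2\operatorname{tr}F}{3\sigma}+\frac{2\gamma_0}{3c\sigma^2}\Big)\Big]+O(\varepsilon^2),$$
$$Z'=Z+\varepsilon\Big(\frac{2FZ}{\sigma}+\frac{2cg}{3\sigma^2}\Big)+O(\varepsilon^2).\tag{11}$$

The next value $\sigma'$ is found from (10) at $(c',Z')$. That equation gives $1+\varepsilon\sigma'$ as a smooth function equal to $1$ at $\varepsilon=0$, so $\sigma'$ is smooth up to $\varepsilon=0$. The logarithm of (10) is
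$$2\log|c|+\frac{2\varepsilon}{\nu}\Big(\sigma-\frac{(\nu-1)\psi}{c}\Big)=\log\rho+O(\varepsilon^2).$$
Subtracting this relation at two consecutive departures yields
$$\sigma'=f_\pm(\sigma)+O(\varepsilon),\qquad f_\pm(\sigma):=-\kappa\sigma+\frac\lambda\sigma\mp\Big(\frac{\beta}{\sigma^2}+\theta\Big),\tag{12}$$
where the subscript is the sign of $c$. The flight arrives with $\varepsilon|p|=|c'|(1-\varepsilon\sigma+O(\varepsilon^2))$, whereas $\varepsilon\bar p=|c'|(1+\varepsilon\sigma')$. So it is regular for small $\varepsilon$ whenever $f_\pm(\sigma)>0$.

*The fast cycle.* Freeze $Z$. For $\sigma_1,\sigma_2>0$, put $a=\sigma_1\sigma_2$ and $b=\sigma_2-\sigma_1$. Let $A_1=\sigma_2-f_+(\sigma_1)$ and $A_2=\sigma_1-f_-(\sigma_2)$. Let $E_1,E_2$ be the left sides minus the right sides in (8). Expanding gives
$$A_1+A_2=\frac{\sigma_1+\sigma_2}{a}E_1,\qquad A_1-A_2=\frac baE_1-2E_2.$$
Thus (8) says that $f_+(\sigma_1)=\sigma_2$ and $f_-(\sigma_2)=\sigma_1$. Taking Jacobian determinants at a solution gives
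$$f_+'(\sigma_1)f_-'(\sigma_2)-1=\frac{(\sigma_1+\sigma_2)^2}{a}\Delta=(4+b^2/a)\Delta.$$
By condition 2, the multiplier of this cycle lies in $(-1,1)$.

*The full cycle.* By (11) and (12), two consecutive flights define a smooth map
$$(\sigma,Z)\mapsto\big(\mathcal G(\sigma,Z,\varepsilon),\,Z+\varepsilon\mathcal H(\sigma,Z,\varepsilon)\big).$$
At $\varepsilon=0$ and along the fast cycle, (11) gives $\mathcal H=2(1/\sigma_1+1/\sigma_2)\Psi(Z)$. By condition 3, the matrix
$$Q=\mathcal H_Z+\mathcal H_\sigma(1-\mathcal G_\sigma)^{-1}\mathcal G_Z$$
is therefore Hurwitz at $(\sigma_1,Z_*,0)$. The implicit function theorem, applied to $(\mathcal G-\sigma,\mathcal H)=0$, gives a fixed point for small $\varepsilon$. One of its multipliers tends to $\mathcal G_\sigma\in(-1,1)$. A Schur complement in the characteristic equation shows that the others are $1+\varepsilon\lambda_i(Q)+o(\varepsilon)$, where $\lambda_i(Q)$ are the eigenvalues of $Q$. All lie in the open unit disc for small $\varepsilon>0$. ∎

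### C. The two constructions

Both constructions work close to a fold of the fast cycle, where $\Delta$ is small. There $m$ is very sensitive to $Z$, and this sensitivity stabilizes the slow variables.

**Proposition 2** *(Cycles with nonzero nominal input).* For every $n\ge4$, some kick model with $\gamma>0$ has a stable cycle.

*Proof.* Take $\nu=2$ and $\psi=0$. Equations (8) become
$$\lambda=4a+3b^2,\qquad\beta=3ab,\tag{13}$$
and $\Delta=12-18b^2/a$. Let $F=lI+S$, with $S$ skew-symmetric and $(S,g)$ controllable. For instance, take $S$ tridiagonal with nonzero off-diagonal entries and $g$ the first basis vector. For $f\in\mathbb R^d$ and small $\delta>0$, set
$$a_*=6-\delta,\qquad b_*=2,\qquad m_*=\frac{2}{3a_*},\qquad Z_*=-m_*F^{-1}g,$$
$$\rho=1+\delta f\cdot(Z-Z_*)-\delta^{3/2}|Z-Z_*|^2.$$
Choose $l$ and $\gamma_0$ so that (13) holds at $Z_*$:
$$\tfrac43dl-2\delta m_*f\cdot g=4a_*+12,\qquad4\gamma_0-2\delta f\cdot g=18a_*.$$
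As $\delta\to0$, we have $\gamma_0\to27$ and $F\to F_0:=(27/d)I+S$.

For condition 1, substitute $Z-Z_*=\delta^{-3/4}\zeta$. The set $\{\rho=0\}$ tends to the unit sphere, and $-\nabla\rho\cdot FZ\to54/d$ uniformly on it. Condition 2 holds for small $\delta$ because $\Delta=-12\delta/a_*$.

By construction, $\Psi(Z_*)=0$. At $Z_*$,
$$\nabla R=O(\delta),\qquad\nabla\lambda=2\delta F_0^\top f+o(\delta),\qquad\nabla\beta=-18\delta f+o(\delta).$$
Differentiating (13) gives
$$\nabla(b/a)=\frac{(4a+6b^2)\nabla\beta-6ab\nabla\lambda}{a^2(12a-18b^2)}\longrightarrow2f+\tfrac13F_0^\top f.$$
So the Jacobian of $\Psi$ tends to $F_0+\frac19gf^\top(6I+F_0)$. Since $6I+F_0$ is invertible and $(F_0,g)$ is controllable, some $f$ makes this limit Hurwitz. Fix that $f$, take $\delta$ small, and apply Lemma 4. ∎

**Proposition 3** *(Cycles with zero nominal input).* For every even $n\ge4$, some kick model with $\gamma=0$ has a stable cycle.

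*Proof.* Now $d$ is odd. Let $S_1$ be an invertible skew-symmetric matrix of size $d-1$. Let $\hat g=(g_0,g_1)$ be a unit vector with $g_0>0$ and $(S_1,g_1)$ controllable. If $d=1$, all blocks of size $d-1$ are omitted. For parameters $t\in(0,1)$ and $\tau,\Omega,\delta>0$, set
$$l=2/d,\qquad N=lI+\Omega\operatorname{diag}(0,S_1),\qquad F=N+\hat g\hat g^\top,$$
$$f_1=\tau S_1^{-\top}g_1,\qquad f=(lt,f_1),\qquad\zeta_*=N^{-\top}f.$$
Then $\operatorname{tr}F=3$, the pair $(F,\hat g)$ is controllable, and $\zeta_*\to(t,0)$ as $\Omega\to\infty$.

Write $\zeta=Z-Z_c$, $s=\hat g\cdot\zeta$ and $\rho=1-|\zeta|^2$. A star denotes the value at $\zeta_*$. For large $\Omega$, both $\rho_*$ and $s_*$ are positive. Put $\chi=(1+\delta)\rho_*/s_*$. Since $F$ is invertible, we can choose $Z_c$ so that
$$FZ=N(\zeta-\zeta_*)+\hat g(s-\chi).$$
Finally, let $\gamma_0=0$ and
$$\varsigma=\sqrt{\frac{2\nu}{9\kappa}},\qquad g=\frac{\hat g}{\varsigma},\qquad\psi=\frac{3\kappa\varsigma(\chi-2s)}{2(\nu-1)}.$$

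*The conditions of Lemma 4.* Condition 1 becomes
$$\zeta\cdot N(\zeta-\zeta_*)>\frac{\chi^2}{4}+\frac{(s-\chi/2)^2}{2(\nu-1)}\qquad\text{for }|\zeta|=1.\tag{14}$$
We have $\beta=3\kappa\varsigma s/R$ and $\theta=3\kappa\varsigma(\chi-2s)/R$. Hence (8) is equivalent to
$$a=1-\frac{\zeta\cdot\Psi}{\rho},\qquad\Psi=N(\zeta-\zeta_*)+\hat g\Big[\frac{s}{a^2}+\frac{\chi-2s}{a}+s-\chi\Big].$$
The bracket vanishes at $a=1$, where its $a$-derivative is $-\chi$. So $a=1$, $\Psi=0$ is a solution at $\zeta_*$. There,
$$\Delta=2\nu\kappa(1-\chi s_*/\rho_*)=-2\nu\kappa\delta.\tag{15}$$
The Jacobian $J$ of $\Psi$ satisfies $J=N+\chi\hat g\zeta_*^\top J/\rho_*$, which gives
$$J=N-\Gamma\hat gf^\top,\qquad\Gamma=\frac{1+\delta}{\delta s_*}.$$

Let $S_2=S_1-\tau g_1g_1^\top/(ltg_0)$. This matrix is Hurwitz, by LaSalle's principle applied to the Euclidean norm and controllability of $(S_1,g_1)$. The identities $f_1^\top S_1=\tau g_1^\top$ and $f_1\cdot g_1=0$, together with the matrix determinant lemma, give
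$$\det(XI-J)=\det(XI-N)+\Gamma\,ltg_0\det\big((X-l)I-\Omega S_2\big).\tag{16}$$

*Choice of parameters.* Since $\|\Omega S_1(lI-\Omega S_1)^{-1}\|\le1$, the left side of (14) is at least $l(1-|\zeta_*|)-|f_1|$. We choose the parameters in the following order.

1. Take $t$ so close to $1$, and then $\tau$ so small, that $l(1-t)-|f_1|>(1-t^2)^2/(2tg_0)^2$.
2. Take $\Omega$ so large that $lI+\Omega S_2$ is Hurwitz and $l(1-|\zeta_*|)-|f_1|>\rho_*^2/(2s_*)^2$.
3. Take $\nu$ so large that (14) holds at $\delta=0$.
4. Take $\delta>0$ small.

In the last step (14) persists, and (15) gives condition 2 because $b$ stays bounded. Also $\Gamma\to+\infty$ as $\delta\to0$. So one root of (16) tends to $-\infty$, and the others tend to the eigenvalues of $lI+\Omega S_2$. Condition 3 follows. ∎

*Proof of Theorems 1 and 2.* Apply Lemma 3. For Theorem 1, use Example 1 of Section V when $n=3$ and Proposition 2 when $n\ge4$. For Theorem 2, use Proposition 3. ∎

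### D. The lowest dimensions cannot be reduced

Item 2 below is the planar convergence statement of [1], restricted to real poles. We include a short proof for completeness.

**Proposition 4** *(Planar systems).* Let $n=2$ and let $\mathcal O$ be admissible.

1. If $\mathcal N$ contains no nominal equilibrium, then no safe solution is trapped in $\mathcal N$, for any $\alpha>0$.
2. If $k$ is linear and the nominal poles are real and negative, then for all large $\alpha$ almost every safe solution converges to the origin.

*Proof.* At an active point of $\mathcal L\cap\mathcal C$, we have $(\nabla h\cdot B)\omega<0$ and $(\nabla h\cdot B)(\omega+v)=-\alpha h\le0$. So at every safe point of the $\xi$-axis that is not an equilibrium, $\ddot\xi$ has the sign of $\omega$. Moreover, a bounded solution that meets the axis finitely often converges. Indeed, $\xi$ is eventually monotone, and $\dot\xi\to0$ by Barbalat's lemma.

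In item 1, $\omega$ has one sign on $\mathcal L\cap\mathcal N$. A nonconstant solution in $\mathcal N$ therefore meets the axis at most once.

In item 2, center the coordinates at the origin. For large $\alpha$ the filter is inactive outside a compact set, so $v$ and all solutions are bounded. One of two opposite eigenrays of the nominal loop misses the convex set $\mathcal O$. For large $\alpha$ the filter is inactive on that ray, so the ray is an orbit of (2).

The axis is crossed downward where $\xi>0$ and upward where $\xi<0$. A solution with three crossings would therefore meet the ray, which is impossible. So every solution converges to an equilibrium, and Proposition 1 completes the proof. ∎

**Remark 1** *(Complex poles).* The statement of [1, Theorem 1] needs some extra hypothesis, such as real poles. Take the nominal loop $\ddot\xi=-\xi-\delta\dot\xi$ with small $\delta>0$, and put $q=\xi-1$, $p=\dot\xi$, $V\equiv-1$ in (5). The nominal flights from $(q,p)=(0,\pm1)$ return transversally with $|p|<1$. The proof of Lemma 2 applies to them, with $w$ absent, and gives an open set of nonconvergent solutions for all large $\alpha$. This planar oscillation relies on weak damping, whereas Theorem 1 applies to every stabilizing controller.

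**Proposition 5** *(Escape in dimension three).* Let $n=3$, let $\mathcal O$ be admissible, and take $k=k_0$. For every $x_0\in\mathcal C\setminus\mathcal L$ and every compact set, the solution of (2) from $x_0$ leaves that set for all large $\alpha$.

*Proof.* Suppose instead that the solutions stay in a compact set along a sequence $\alpha_i\to\infty$. Write $c=\ddot\xi$, and let $h_0'$ be the derivative of $h$ along the free motion $\dot c=0$.

*The limit.* At active points $h_0'<-\alpha_ih\le0$. By Lemma 1 and compactness, $|\nabla h\cdot B|$ is bounded below there, so $v$ is uniformly bounded. A subsequence of the solutions converges locally uniformly to a bounded, safe, Lipschitz curve $z=(\xi,\dot\xi,c)$.

Active points can accumulate only on the disjoint compact sets
$$\Sigma_\pm=\{h=0,\ h_0'\le0,\ \pm\nabla h\cdot B\ge0\}.$$
So $c$ is nondecreasing on intervals where $z\notin\Sigma_-$, and nonincreasing on intervals where $z\notin\Sigma_+$.

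*A forbidden flight.* After scaling $h$ and completing the square in $\xi$,
$$h=y_0^2+b_2y_1^2+2y_1(b_1c+b_0)+(\text{a function of }c).$$
Here $(y_0,y_1,c)$ are affine coordinates with $\dot y_0=y_1$ and $\dot y_1=c$ in free motion. By Lemma 1, the quadratic part of $h_0'$ is positive definite on a two-dimensional subspace. On $\{y_1=0\}$ it equals $2b_1c^2$, so $b_1>0$. Replacing $z$ by $-z$ if necessary, we may assume $b_0\ge0$.

Consider a free motion with $c>0$, and measure time from the zero of $y_1$. Then $h$ is a quartic in $t$ with no cubic term and with linear coefficient $2c(b_1c+b_0)>0$. Suppose this motion passes safely from $\Sigma_+$ at time $t_0$ to $\Sigma_-$ at time $t_1>t_0$. Then $t_0$ is a double root, so
$$h=\tfrac{c^2}{4}(t-t_0)^2(t-t_1)(t-t_2),\qquad t_2\ge t_1,\qquad2t_0+t_1+t_2=0.$$
This forces $t_0<0$. The linear coefficient is then $c^2t_0(t_2-t_1)^2/8\le0$, a contradiction.

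*Convergence.* Suppose that a maximal interval on which $c>0$ begins at a zero of $c$. Then $z$ visits $\Sigma_+$ arbitrarily near the start of that interval. It also visits $\Sigma_-$ in the interval, since otherwise $c$ never decreases again and $\dot\xi$ is unbounded. This produces a forbidden flight.

Hence $c$ is eventually positive or eventually nonpositive. Boundedness and Barbalat's lemma now give $z\to z_\infty=(\xi_\infty,0,0)$.

*Contradiction.* Let $t_*\in(0,\infty]$ be the first time at which $z=z_\infty$. If $h(z_\infty)>0$, the motion just before $t_*$ is free and tends to rest. It is then constant, which contradicts the choice of $t_*$.

So $h(z_\infty)=0$. Suppose that $\nabla h\cdot B>0$ there, the other case being symmetric. Just before $t_*$, the function $c$ is nondecreasing, and therefore
$$\xi-\xi_\infty\le0,\qquad\dot\xi\ge0,\qquad c\le0.$$
The gradient $\nabla h(z_\infty)$ is a positive multiple of $(d_0,-d_1,1)$, where $d_0>0$ and $d_1>0$ are the determinant and trace in Lemma 1. Thus, for some $C>0$,
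$$h\le-C|z-z_\infty|+O(|z-z_\infty|^2)<0$$
just before $t_*$. This contradicts safety. ∎

By Proposition 4, Theorem 1 is false for $n=2$. If $\bar k\ge1+\max_{\mathcal N}|k_0|$, the conclusion of Theorem 2 is false for $n=2$ (take $k=k_0+1$) and for $n=3$ (take $k=k_0$).

## V. Explicit Examples

Both examples are exact. The first completes the proof of Theorem 1. The second proves Theorem 2 for $n=4$ again, without Lemma 4.

**Example 1** *($n=3$, $\gamma=3$).* Let $q=\dot\xi-\xi$, $w=\xi$, and
$$V(w)=-66^2+\tfrac{858}{5}(w-47)+\tfrac{2959}{8820}(w-47)^2.$$
Then $\bar p(47)=66$ and $\bar p(-121)=154$. In particular $V(0)<0$, which gives (4) since $H=1$. A flight from $(w,0,p)$ with return time $T$ satisfies
$$q(t)=t\Big[p-\frac{3+p+w}{2}t+\frac{t^2}{2}\Big],\qquad w'=w+(p+w)T-\tfrac32T^2.$$
The following two regular flights form a cycle.

| Departure $(w,p)$ | $q(t)$ | Arrival $(w',p')$ |
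|---|---|---|
| $(-121,\ 154)$ | $t(t-14)(t-22)/2$ | $(47,\ -56)$ |
| $(47,\ -66)$ | $t(t-6)(t+22)/2$ | $(-121,\ 84)$ |

For the second flight, $dp/dw=V'(47)/132=13/10$. The equation for the return time gives $14\,dT=2\,dp+3\,dw$, so $dT/dw=2/5$. Therefore
$$\Phi_-'(47)=1+6\cdot\tfrac{23}{10}-37\cdot\tfrac25=0,$$
and the cycle is stable.

**Example 2** *($n=4$, $\gamma=0$).* Let $q=\ddot\xi-201\dot\xi+3\xi$, and use the coordinates $w=(w_1,w_2)=(\dot\xi,\,201\dot\xi-3\xi)$. Then $Hw=(w_2,\,201w_2-3w_1)$. Take $V=-202W$, where
$$W=250+405w_1-210w_1^2+2w_1w_2-48w_2^2.$$
We have
$$-\nabla W\cdot Hw=(135w_2-w_1-\tfrac32)^2+1069w_2^2+5w_1^2-3w_1-\tfrac94.$$
Adding $W/81$ gives at least $2w_1^2+2w_1+\frac45>0$, so (4) holds.

With $j=p+201w_2-3w_1$, a flight satisfies
$$q(t)=t\Big[p+\frac{3w_2-201j}{2}t+\frac j2t^2\Big],\qquad w'=\big(w_1+w_2T+\tfrac12jT^2,\ w_2+jT\big).$$
At $w_\pm=(0,\mp1)$ we have $\bar p=202$ and $q=\pm t(t-2)(t-202)/2$. The two flights exchange $w_+$ and $w_-$ and arrive with $|p'|=200$, so they are regular. Linearizing either one gives
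$$dw'=(dw_1+X,\ -dw_2+X),\qquad X=\frac{4\,dp+808\,dw_2-6\,dw_1}{200},\qquad dp=\pm\tfrac12dW.$$
The Jacobians of $\Phi_+$ and $\Phi_-$ are therefore
$$\begin{pmatrix}5&5\\4&4\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}-31/10&5\\-41/10&4\end{pmatrix}.$$
Their product has zero trace and zero determinant, so the cycle is stable.
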